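# How Much Do Graph-Induced Ranks Lose? Dimension-free Bounds for Change-point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-induced ranks replace the similarities between observations by their order around each observation. We bound how much this replacement can cost in change-point detection. The setting is independent observations, an arbitrary symmetric similarity, and complete nearest-neighbor ranks ($k=n-1$), with no condition on dimension, moments or hubs. A change is measured by a discrepancy $D$ that dominates the squared maximum mean discrepancy of every $[0,1]$-valued kernel that is nondecreasing in the similarity. We construct a polynomial-time scan that uses only the ranks. At a fixed error level, it detects every change with $mD\ge C\log n$, where $m$ is the length of the shorter adjacent segment, and locates it to within $C\log n/D$. For changed intervals of length at most $n^{1-\gamma}$, with $\gamma>0$ fixed, this detection rate is minimax optimal even among tests that see the raw data. For a single central change-point, ranks do lose. Distances detect $D$ of order $1/n$, while the boundary for ranks, in the worst case over dimensions, lies between the orders $\sqrt{\log n}/n$ and $\log n/n$.

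## I. Introduction

Change-point detection (CPD) asks whether the distribution of a sequence of independent observations stays the same and, if not, where it changes. For high-dimensional or non-Euclidean observations, most nonparametric methods reach the data through a pairwise similarity. Kernel and energy methods use its numerical values [1]–[3]. Graph-based methods keep only a graph of similar pairs [4], [5].

Zhou and Chen [6], [7] proposed an intermediate summary, the graph-induced rank. On the $k$-nearest neighbor graph ($k$-NNG), it records the order of the first $k$ neighbors of every observation. Their simulations suggest that the resulting scan, RING-CPD, combines the robustness of graphs with much of the power of distances. For univariate ranks, a claim of this kind is backed by an efficiency bound that is uniform over distributions [8]. To our knowledge, no comparison uniform over distributions and dimensions is available for graph-induced ranks.

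The existing theory addresses other questions. The consistency theorem of [6] takes fixed distributions and bounded $k$, and assumes uniform convergence of the scan. Wu et al. [9] weaken the conditions for the null limit and study local power under conditions on the graphs. Detection thresholds for nearest-neighbor tests are known in parametric families [10]–[12]. The Hamiltonian path scan of [13] localizes a fixed change optimally in fixed dimension, and attains minimax mean and scale rates for fixed $n$ and growing dimension. Ordinal embedding recovers points from neighbor rankings, but its guarantees require a sample that fills a domain of fixed dimension [14], [15].

We compare the complete rank matrix with the information it discards. The size of a change is measured by the discrepancy $D$ in (2) below. The table gives the order of the smallest $D$ that can be detected with fixed small error probabilities, uniformly over sample spaces, symmetric similarities and distributions.

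| Alternative | Similarities observed | Only ranks observed |
|---|---|---|
| Changed interval of length $m$, $C\log n\le m\le n^{1-\gamma}$ | $\log n/m$ | $\log n/m$ |
| One change-point in $[n/20,19n/20]$ | $1/n$ | between $\sqrt{\log n}/n$ and $\log n/n$ |

One scan attains both upper bounds for ranks, and it also localizes multiple change-points. Rates of this form were known for a prescribed bounded kernel whose values are observed [3]. Here they hold for all bounded monotone kernels at once, without observing any kernel value.

The difficulty is that a threshold on the similarity falls at an unknown position in each ranking. Maximizing an edge count over these $n$ positions separately gives a null statistic of order $n^{3/2}$. We show that requiring the resulting graph to be undirected reduces this to $n\log n$, whatever the rankings are.

Section II defines the scan. Section III establishes its properties, and Section IV gives the lower bounds. All proofs of theorems are in the Supplementary Material at the end.

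## II. Method

Let $y_1,\dots,y_n$, $n\ge3$, be independent observations in a measurable space, and let $S$ be a symmetric measurable similarity. Under $H_0$, all observations have distribution $F_0$. Under the single change-point alternative $H_1$, those with $i>\tau$ have distribution $F_1$ instead. Under the changed interval alternative $H_2$, those with $\tau_1<i\le\tau_2$ do.

For Euclidean data we take $S(x,y)=-\|x-y\|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Graphs are identified with their adjacency matrices. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change between occurrences.

Observation $i$ ranks the others by decreasing $S(y_i,y_j)$. Ties are broken by independent uniform variables $\zeta_j$ attached to the observations. With $G_l$ the directed $l$-NNG, the graph-induced rank of [6], [7] is

$$R_{ij}=\sum_{l=1}^k \mathbb 1\big((i,j)\in G_l\big).\tag{1}$$

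We take $k=n-1$ and do not symmetrize $\mathbf R=(R_{ij})$. Thus $\mathbf R$ records exactly the $n$ rankings.

For distributions $F$ and $G$, define

$$D(F,G)=\sup_{r\in\mathbb R}\Big|\iint \mathbb 1\big(S(x,y)>r\big)\,d(F-G)(x)\,d(F-G)(y)\Big|\in[0,2].\tag{2}$$

This compares within-sample and between-sample similarities, in the spirit of [16]. Let $K=f(S)$ with $f$ nondecreasing and $[0,1]$-valued. Writing $K=\int_0^1\mathbb 1(f(S)>v)\,dv$ gives

$$\Big|\iint K\,d(F-G)\,d(F-G)\Big|\le D(F,G).\tag{3}$$

For positive definite $K$, the left side is the squared maximum mean discrepancy $\mathrm{MMD}^2_K$ [1]. So (3) covers Gaussian and Laplace kernels of every bandwidth.

Take disjoint index sets $I,I'$ of size $h$. Put $W=I\cup I'$ and $N=2h$, and let $s_i=1$ on $I$ and $s_i=-1$ on $I'$. Call a simple undirected graph $H$ on $W$ **compatible** if, for every $i$, the neighbors of $i$ in $H$ form an initial segment of its ranking of $W\setminus\{i\}$. Compatibility depends only on $\mathbf R$. Every *threshold graph*, which joins the pairs with $S(y_i,y_j)>r$, is compatible.

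Let $Q(H)=\sum_{i,j\in W}s_is_jH_{ij}$. We define two basic quantities:

$$Z_{\rm g}=\frac1N\max_{H\text{ compatible}}|Q(H)|,\qquad 
Z_{\rm row}=\frac1{N^2}\sum_{i\in W}\max_r\Big(\sum_{j\in W\setminus\{i\}:\,R_{ij}>r}s_j\Big)^2 .$$

The second is a distance-profile statistic, related to those of [17], [18]. The max-type statistic is

$$M(I,I')=\max(Z_{\rm g},Z_{\rm row}).$$

Let $M^\circ(I,I')$ be the same statistic with $H$ restricted to threshold graphs. Then $M^\circ\le M$, but $M^\circ$ cannot in general be computed from $\mathbf R$.

A *window* is an integer interval $J=(ah,(a+3)h]\subseteq(0,n]$, where $h\in\{1,2,4,\dots\}$ and $a\ge0$ is an integer. There are at most $2n$ windows. Write $M(J)=M(I,I')$, where $I$ and $I'$ are the first and last thirds of $J$. For $\alpha\in(0,1)$, call $J$ *significant* if

$$M(J)>b:=C_1\log(n/\alpha),\tag{4}$$

with $C_1$ from Theorem 2. We reject $H_0$ if some window is significant.

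To locate changes, go through the significant windows in order of increasing length, and report each one that is disjoint from those already reported. This selection rule follows the narrowest-first principle of [19], [20].

**Remark 1 (Computational efficiency).** Form a digraph whose nodes are the pairs in $W$. Draw an arc from $\{i,j\}$ to $\{i,j'\}$ when $j'$ immediately precedes $j$ in the ranking by $i$. Compatible graphs are exactly the node sets closed under these arcs. Maximizing $Q$ or $-Q$ is therefore a maximum-weight closure problem, which one minimum cut solves [21]. Over all windows, the networks have $O(n^2)$ nodes and arcs in total. The underlying order on pairs also appears in [22].

## III. Properties of the scan statistic

### A. The family of compatible graphs

Suppose that the rankings are known and a compatible graph $H$ is hidden. We may ask questions of the form "is $\{i,j\}$ an edge of $H$?" A pair is *undecided* if it belongs to some, but not all, of the compatible graphs that agree with the answers so far.

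**Theorem 1.** *For any rankings on a set of $N$ points, there is a deterministic adaptive strategy such that, for every $q\ge1$, the graph $U$ of undecided pairs after $q$ questions satisfies*

$$\|U\|\le 2\cdot44^3\,N/q .$$

The proof is in Supplement S1. In particular, $2^q$ spectral-norm balls of radius $CN/q$ cover all compatible graphs.

The order $N/q$ is sharp. Take $q+1$ well-separated clusters of nearly equal size, and answer "no" each time. Some cluster contains no queried pair, so its whole clique remains undecided.

**Remark 2.** When all points use a common ranking, compatible graphs are staircases. That case is related to searching sorted matrices [23] and to the entropy of monotone functions [24]. In Theorem 1, every row has its own order and the error is measured in spectral norm. The two-step count in the proof resembles arguments for edge-ordered graphs [25].

### B. Tail probabilities

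**Theorem 2.** *Suppose that $(y_i,\zeta_i)_{i\in W}$ is exchangeable. For every $x\ge1$,*

$$\mathbb P\big(M(I,I')>C(\log N+x)\big)\le e^{-x},\qquad \mathbb P\big(M^\circ(I,I')>Cx\big)\le e^{-x}.$$

*Consequently, for a sufficiently large absolute constant $C_1$, we have $\mathbb P(\max_JM(J)>b)\le\alpha/2$, both under $H_0$ and under the permutation null distribution of any data set.*

The proof is in Supplement S2. The threshold (4) is thus valid in finite samples for every distribution. The permutation critical value of $\max_JM(J)$ never exceeds $b$. Hence the permutation test, which does not need the value of $C_1$, inherits the detection guarantees below.

### C. Detection and localization

Let $0=\tau_0<\tau_1<\dots<\tau_\nu<\tau_{\nu+1}=n$, and let $y_i\sim F_j$ for $\tau_j<i\le\tau_{j+1}$. For $1\le j\le\nu$, put

$$D_j=D(F_{j-1},F_j),\qquad m_j=\min(\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j).$$

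A window *covers* $\tau_j$ if it contains both $\tau_j$ and $\tau_j+1$.

**Theorem 3.** *There is an absolute constant $C_2$ such that the following statements hold together with probability at least $1-\alpha$.*

1. *Every significant window covers a change-point.*
2. *Every $\tau_j$ with*
$$m_jD_j\ge C_2\log(n/\alpha)\tag{5}$$
*is covered by exactly one reported window. This window covers no other change-point and has length at most $C_2\log(n/\alpha)/D_j$.*

*On this event, if (5) holds for all $j$, exactly $\nu$ windows are reported.*

The proof is in Supplement S3. The sample space, the similarity and the distributions may all depend on $n$.

By (3), Theorem 3 remains true with $D_j$ replaced by $\mathrm{MMD}_K^2(F_{j-1},F_j)$ for any positive definite kernel covered by (3), chosen separately for each change. The Gaussian MMD separates distributions on $\mathbb R^d$ [1]. So the scan is consistent against every fixed change on $\mathbb R^d$ with $m_j/\log n\to\infty$, at a fixed level.

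The next result treats location, scale and covariance changes, which are the types simulated in [6]. Its proof is in Supplement S4.

**Proposition 1.** *Let the data be Euclidean, of any dimension.*

1. *Let $G$ be an arbitrary distribution $F$ translated by $\Delta$. If $r>0$ satisfies $\mathbb P(\|X-X'\|\le r)\ge1/2$ for independent $X,X'\sim F$, then*
$$D(F,G)\ge c\min(1,\|\Delta\|^2/r^2).$$
2. *Let $F=N(\mu_0,\Sigma_0)$ and $G=N(\mu_1,\Sigma_1)$. Put $\Delta=\mu_1-\mu_0$ and $\Gamma=\Sigma_1-\Sigma_0$, and suppose $\sigma=\max_a\|\Sigma_a\|_F>0$. Then*
$$D(F,G)+\frac2n\ge c\min\Big\{1,\ \frac{\|\Delta\|^2}{\sigma\sqrt{\log n}}+\frac{\|\Gamma\|_F^2+(\operatorname{tr}\Gamma)^2}{\sigma^2\log n}\Big\}.$$

Part 1 needs no moments, so it includes Cauchy data. For part 2, take $\sigma\asymp\sqrt d$, a fixed level, and adjacent segments of length $m\gg\log n$. Up to logarithmic factors, the same scan then detects mean changes with $\|\Delta\|^2\gtrsim\sqrt d/m$ and covariance changes with $\|\Gamma\|_F^2\gtrsim d/m$. It also detects a change from $I_d$ to $(1+\epsilon)I_d$ with $|\epsilon|\gtrsim(md)^{-1/2}$, again up to logarithms. The first two orders are the known minimax ones for dense mean changes [26] and, when $d=O(m)$, for covariance testing [27].

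## IV. Performance comparison

### A. The changed interval alternative

Under $H_2$ with $m=\tau_2-\tau_1\le n/3$, at least one endpoint is a change-point with $m_j=m$. Theorem 3 therefore gives detection when $mD\ge C_2\log(n/\alpha)$. A standard second-moment argument gives the converse.

**Theorem 4.** *Let $1\le m\le n/4$ and $n_m=\lfloor n/m\rfloor-2$. There are distributions $F_0,F_1$ on $\{0,1\}$ with*

$$D(F_0,F_1)=\min\Big\{\frac12,\frac{\log(n_m/\alpha)}{4m}\Big\}$$

*such that every level-$\alpha$ test based on the raw observations has power at most $\alpha+(\alpha/n_m)^{1/4}$ against some changed interval of length $m$.*

For $m\le n^{1-\gamma}$, passing from the raw data to the ranks thus changes the minimax boundary by at most a factor depending on $\gamma$.

### B. The single change-point alternative

For $H_1$, the conclusion is different.

**Theorem 5.**

1. *Let $m=\min(\tau,n-\tau)$. There is a level-$\alpha$ test based on the similarities that has power at least $1-\alpha$ whenever $mD(F_0,F_1)\ge C\{\log\log n+\log(e/\alpha)\}$. If it is known that $m\ge n/20$, then $nD(F_0,F_1)\ge C\log(e/\alpha)$ suffices.*
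2. *Fix $\alpha$, and let $d=n^4$ and $\tau=\lfloor n/2\rfloor$. Consider any possibly randomized test based on $\mathbf R$ that has level $\alpha$ for all null distributions on $\mathbb R^d$. As $n\to\infty$, its power is at most $\alpha+o(1)$ against some pair $F_0,F_1$ on $\mathbb R^d$ with*
$$D(F_0,F_1)\ge c\sqrt{\log n}/n .$$

Theorem 4 and part 1 are proved in Supplement S5, and part 2 in Supplement S6. Together with Theorem 3, they show that the worst-case loss from using ranks is unbounded but at most logarithmic.

## V. Discussion

### A. The choice of $k$

A guarantee in terms of $D$ alone requires $k/n\to1$. To see this, fix $\epsilon\in(0,1/2)$ and let $k\le(1-2\epsilon)n$. On $\{\pm1\}\times\{1,\dots,n^3\}$, mark each pair independently with probability $\epsilon$. Give unmarked pairs dissimilarity 0, marked pairs of equal sign dissimilarity 1, and other marked pairs dissimilarity 2. Embed this set in Euclidean space as in Supplement S6, and let $F_0,F_1$ be uniform on the two signs.

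With probability tending to one, $D\ge\epsilon$, the sampled points are distinct, and each has at least $k$ unmarked partners in the sample. The first $k$ ranks then depend only on the marks and the tie-breakers. Their law is therefore within $o(1)$ in total variation of their law when all observations come from $F_0$. This is a worst-case statement, and it does not rule out smaller $k$ for particular alternatives.

### B. The role of symmetry

Theorem 3 fails for asymmetric similarities. On $\mathbb R^2$, let $S(x,y)=x^{(1)}+y^{(2)}$, so that the rankings depend only on second coordinates. Take $F_0=\delta_0\otimes{\rm Bernoulli}(1/2)$ and $F_1=\delta_2\otimes{\rm Bernoulli}(1/2+\epsilon)$. The threshold $r=5/2$ gives $D\ge\epsilon$, but the ranks cannot detect $\epsilon=o(n^{-1/2})$.

### C. Limitations

Our comparisons are minimax over classes defined by $D$. For a particular pair of distributions, a statistic with small null variance may detect a smaller change. The upper bounds concern the new scan and do not assert that RING-CPD itself attains these rates. We have not optimized the constants or studied numerical performance. The gap between $\sqrt{\log n}$ and $\log n$ under $H_1$ remains open.

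## Supplementary Material

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and use Markov's inequality in the form $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$. Besides the Hoeffding, Bernstein, Dvoretzky–Kiefer–Wolfowitz (DKW) and bounded-differences inequalities, we use two published results.

- **Hanson–Wright inequality [28].** Let $\varepsilon$ be a vector of independent uniform signs and $B$ a fixed matrix. For $z>0$, with probability at least $1-2e^{-z}$, we have $|\varepsilon^\top B\varepsilon-\operatorname{tr}B|\le C(\|B\|_F\sqrt z+\|B\|z)$.
- **Martingale moment inequality [29].** For martingale differences $d_a$ and $p\ge2$, we have $\|\sum_ad_a\|_p^2\le(p-1)\sum_a\|d_a\|_p^2$.

### S1. Proof of Theorem 1

At any stage, let $d_j$ be the degree of $j$ in $U$, and put $\Psi=\sum_jd_j^2$. Questions only remove edges from $U$, so neither $\Psi$ nor $\|U\|$ increases. Also,

$$\Psi=\|U\mathbf 1\|^2\le N\|U\|^2.\tag{6}$$

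**Lemma 1.** *If $U$ is nonempty, some question decreases $\Psi$ by at least $(\|U\|/22)^3$, whichever answer it receives.*

*Proof.* Put $\kappa=\|U\|/22$, and suppose that no such question exists.

For an ordered pair $(i,j)$ with $\{i,j\}\in U$, let $p$ be the position of $i$ among the $U$-neighbors of $j$, in the ranking by $j$. Define the *depth* of $(i,j)$ as $\min(p,d_j+1-p)$. For real $t>0$, let $E_t$ be the 0–1 matrix of ordered pairs with depth greater than $t$. Each depth occurs at most twice in a column, so $U-E_t$ has column sums at most $2t$.

Suppose that row $i$ of $E_t$ has $w\ge1$ nonzero entries. List their columns as $j_1,\dots,j_w$, in the order in which $i$ ranks them. Ask about $\{i,j_a\}$, where $a=\lceil w/2\rceil$.

- If the answer is yes, compatibility at $i$ makes $\{i,j_r\}$ an edge for every $r\le a$. Compatibility at $j_r$ then makes $\{j_r,i'\}$ an edge for every $i'$ that $j_r$ ranks no later than $i$.
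- If the answer is no, $\{i,j_r\}$ is a non-edge for every $r\ge a$. So is $\{j_r,i'\}$ for every $i'$ that $j_r$ ranks no earlier than $i$.

In either case, at least $w/2$ vertices each lose more than $t$ undecided pairs. Hence $\Psi$ falls by at least $wt^2/2$. By our supposition, all row sums of $E_t$ are therefore at most $2\kappa^3/t^2$.

Take $t_l=2^l\kappa$ for $l\ge0$. The 0–1 matrix $E_{t_l}-E_{t_{l+1}}$ has row sums at most $2\kappa4^{-l}$ and column sums at most $4\kappa2^l$. The spectral norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. Thus

$$\|E_\kappa\|\le\sqrt8\,\kappa\sum_{l\ge0}2^{-l/2}<10\kappa .$$

The entries of $U$ that lie in neither $E_\kappa$ nor $E_\kappa^\top$ form a symmetric matrix with column sums at most $2\kappa$. The spectral norm is entrywise monotone on nonnegative matrices. It follows that $\|U\|\le2\|E_\kappa\|+2\kappa<22\kappa$, a contradiction. ∎

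Ask the question given by Lemma 1 at each stage, until $U$ is empty. Say that a question belongs to phase $r\ge0$ if it is asked while $N2^{-r-1}<\|U\|\le N2^{-r}$.

By (6), phase $r$ starts with $\Psi\le N^34^{-r}$. Each of its questions removes at least $(N2^{-r}/44)^3$ from $\Psi$. So it contains at most $44^32^r$ questions.

If $\|U\|$ is in the range of phase $r$ after $q$ questions, then all $q$ questions belong to phases $0,\dots,r$. Hence $q\le44^32^{r+1}$, and $\|U\|\le N2^{-r}\le2\cdot44^3N/q$. ∎

### S2. Proof of Theorem 2

**Random signs.** Match the elements of $I$ with those of $I'$. Swap the data within each matched pair independently with probability $1/2$. This preserves their joint law. Its effect on the statistic is to multiply the two signs $s_i$ in pair $a$ by an independent uniform sign $\varepsilon_a$.

Condition on the unswapped data, which fixes the family of graphs. The sign vector is now $P\varepsilon$ for a fixed matrix $P$ with $\|P\|=\sqrt2$. Only matched pairs contribute to $\mathbb E_\varepsilon Q(H)$, so $|\mathbb E_\varepsilon Q(H)|\le N$ for every graph $H$. For a fixed matrix $B$, the Hanson–Wright inequality gives

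$$|Q(B)-\mathbb E_\varepsilon Q(B)|\le C(\|B\|_F\sqrt z+\|B\|z)\tag{7}$$

with probability at least $1-2e^{-z}$.

**Chaining.** Consider a family of graphs on $W$ that contains the empty graph. Suppose that it has a questioning strategy with $\|U\|\le\lambda_l$ after $2^l-1$ questions, where undecided pairs are defined relative to this family. Choose $L$ with $\lambda_L<1$, so that no pair is undecided at stage $L$.

For $H$ in the family, let $H_l$ consist of the pairs known to be edges after $2^l-1$ questions. Then $H_0=0$ and $H_L=H$. The increment $B_l=H_{l+1}-H_l$ is a subgraph of the undecided graph at stage $l$. Therefore

$$\|B_l\|\le\lambda_l,\qquad\|B_l\|_F^2=\mathbf 1^\top B_l\mathbf 1\le N\lambda_l .$$

As $H$ varies, $B_l$ takes at most $2^{2^{l+1}}$ values. Apply (7) to all of them, with $z_l=x+2^{l+2}$. The total failure probability is at most

$$2e^{-x}\sum_{l\ge0}(2/e^2)^{2^{l+1}}\le e^{-x}/2 .$$

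Outside this event,

$$\frac1N\max_H|Q(H)|\le1+C\sum_{l<L}\Big(\sqrt{\lambda_lz_l/N}+\lambda_lz_l/N\Big).\tag{8}$$

For compatible graphs, Theorem 1 allows $\lambda_l=CN2^{-l}$ and $L\le C\log N$. The $l$th term of (8) is at most $C(1+2^{-l}x)$. Hence $Z_{\rm g}\le C(\log N+x)$.

Threshold graphs lie in the chain obtained by adding pairs one at a time, in order of decreasing similarity. In this chain, binary search at least halves the number of undecided pairs with each question. Thus $\|U\|\le\|U\|_F\le N2^{-q/2}$ after $q$ questions. With $\lambda_l=N2^{-(2^l-1)/2}$, the right side of (8) is at most $Cx$.

**The row statistic.** By exchangeability, the ranking of $W\setminus\{i\}$ by $i$ is uniformly random. It can therefore be generated by independent uniform variables. Its signed partial sums differ by at most one from the difference of two centered empirical counting processes, with sample sizes $h$ and $h-1$.

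By the DKW inequality, the largest absolute partial sum has $L^{2p}$ norm at most $C\sqrt{Np}$. Minkowski's inequality gives $\|Z_{\rm row}\|_p\le Cp$. Taking $p=x+1$ shows that $Z_{\rm row}\le Cx$ with probability at least $1-e^{-x}/2$. This proves both tail bounds.

Finally, take $x=\log(4n/\alpha)\le3\log(n/\alpha)$ and sum over the at most $2n$ windows. ∎

### S3. Proof of Theorem 3

**Lemma 2.** *Suppose that $y_i\sim F$ on $I$ and $y_i\sim G$ on $I'$. For every $x\ge1$, with probability at least $1-e^{-x}$,*

$$hD(F,G)\le C\big(M^\circ(I,I')+x\big).$$

*Proof.* Since $D\le2$, we may assume $h\ge2$. Choose $r$ so that $A(u,v)=\mathbb 1(S(u,v)>r)$ and $\delta=\iint A\,d(F-G)\,d(F-G)$ satisfy $|\delta|\ge D/2$. Put

$$\phi(u)=\int A(u,v)\,d(F-G)(v)\in[-1,1],\qquad V=\sum_{i\in W}\mathbb E\phi(y_i)^2,\qquad p=x+3 .$$

The kernel $A$ need not be positive definite, so $V$ need not be small when $\delta$ is small. We first control $V$ by $Z_{\rm row}$.

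The variable $X_i=\sum_{j\in W\setminus\{i\}}s_jA(y_i,y_j)$ is one of the partial sums in $Z_{\rm row}$. Given $y_i$, it is a sum of independent bounded variables, with mean within one of $h\phi(y_i)$. Hoeffding's inequality gives $\|X_i-h\phi(y_i)\|_{2p}\le C\sqrt{Np}$.

Consequently, $Y=N^{-2}\sum_i(X_i-h\phi(y_i))^2$ satisfies $\|Y\|_p\le Cp$. With probability at least $1-e^{-p}$,

$$\sum_i\phi(y_i)^2\le8(Z_{\rm row}+Y)\le C(Z_{\rm row}+p).$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, independence gives $\mathbb E\exp(-\sum_i\phi(y_i)^2)\le e^{-V/2}$. So $\sum_i\phi(y_i)^2\ge V/2-p$ with probability at least $1-e^{-p}$. On these two events,

$$V\le C(Z_{\rm row}+p).\tag{9}$$

Next, match $I$ with $I'$ to obtain independent pairs $w_a=(u_a,v_a)\sim F\otimes G$, $1\le a\le h$. For $w=(u,v)$ and $w'=(u',v')$, define

$$g(w,w')=A(u,u')+A(v,v')-A(u,v')-A(v,u'),\qquad\psi(w)=\phi(u)-\phi(v).$$

Then $\mathbb Eg(w,w_1)=\psi(w)$ and $\mathbb E\psi(w_1)=\delta$. The symmetric kernel $\tilde g(w,w')=g(w,w')-\psi(w)-\psi(w')+\delta$ is bounded by 8 and has mean zero in each argument. For the threshold graph $H$ at level $r$,

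$$Q(H)=h(h-1)\delta+2(h-1)\sum_a(\psi(w_a)-\delta)+2\sum_a\sum_{a'<a}\tilde g(w_a,w_{a'})-2\sum_aA(u_a,v_a).$$

We have $\sum_a{\rm Var}\,\psi(w_a)\le V$. By Bernstein's inequality, with probability at least $1-2e^{-p}$,

$$\Big|\sum_a(\psi(w_a)-\delta)\Big|\le C(\sqrt{Vp}+p)\le C(V+p).$$

For the double sum, apply the martingale moment inequality first in $a$ and then, conditionally on $w_a$, in $a'$. Its $L^p$ norm is at most $8ph$. So its absolute value is at most $Cph$ with probability at least $1-e^{-p}$.

The last term in $Q(H)$ has absolute value at most $2h$. Combining these bounds with (9) gives

$$h(h-1)|\delta|\le|Q(H)|+Ch(Z_{\rm row}+p)\le Ch(M^\circ+p).$$

The total failure probability is at most $5e^{-p}\le e^{-x}$. ∎

Now put $x=\log(4n/\alpha)$. Apply Theorem 2 to every window that covers no change-point. This proves statement 1 outside an event of probability $\alpha/2$.

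Let $C'\ge2$ be a valid constant in Lemma 2, and set $C_2=12C'(C_1+3)$. For $j$ satisfying (5), let $h$ be the smallest power of two with $hD_j>C'(b+x)$. Then $hD_j\le2C'(b+x)$, so

$$6h\le C_2\log(n/\alpha)/D_j\le m_j .$$

Choose $a$ with $(a+1)h\le\tau_j<(a+2)h$, and let $J_j=(ah,(a+3)h]$. Its first third lies in $(\tau_j-2h,\tau_j]$, and its last third lies in $(\tau_j,\tau_j+2h]$. By Lemma 2 and $M\ge M^\circ$, this window is significant with probability at least $1-\alpha/(4n)$. Thus all the windows $J_j$ are significant outside a further event of probability $\alpha/4$.

By the selection rule, some reported window $J$ of length at most $3h$ meets $J_j$. Hence $J\subseteq(\tau_j-5h,\tau_j+5h]$, and $J$ can cover no change-point other than $\tau_j$. By statement 1, it covers $\tau_j$. It is the only reported window that does, since reported windows are disjoint. ∎

### S4. Proof of Proposition 1

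**Part 1.** Take $K(x,y)=\exp(-\|x-y\|^2/(2r^2))$ and $w\sim N(0,r^{-2}I_d)$. With $\hat F$ the characteristic function of $F$,

$$\mathrm{MMD}_K^2=2\,\mathbb E\big[|\hat F(w)|^2(1-\cos\langle w,\Delta\rangle)\big].$$

Here $|\hat F|\le1$ and $\mathbb E|\hat F(w)|^2=\mathbb EK(X,X')\ge e^{-1/2}/2>0.3$.

Assume $\Delta\neq0$, and put $a=\min(1,\|\Delta\|/r)$. The density of $\langle w,\Delta\rangle$ modulo $2\pi$ is at most $C/a$. So, for small enough $c$, the event $1-\cos\langle w,\Delta\rangle<ca^2$ has probability at most $0.1$. Hence $\mathrm{MMD}^2_K\ge0.4\,ca^2$, and (3) applies.

**Part 2.** Put $\ell=\sqrt{\log n}$, $u=1/(4\sigma\ell)$ and $K(x,y)=e^{-u\|x-y\|^2}$. For $t\in[0,1]$, let

$$B_t=I_d+4u(\Sigma_0+t\Gamma),\qquad f(t)=-\tfrac12\log\det B_t .$$

The eigenvalues of $B_t$ lie in $[1,2]$, and $\|I_d-B_t^{-1}\|_F\le1$. Let $\kappa_{00},\kappa_{11},\kappa_{01}$ be the means of $K$ under $F\otimes F$, $G\otimes G$ and $F\otimes G$. Gaussian integration gives

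$$\kappa_{00}=e^{f(0)},\qquad\kappa_{11}=e^{f(1)},\qquad\kappa_{01}=e^{f(1/2)-u\Delta^\top B_{1/2}^{-1}\Delta}.$$

We have $f''(t)=8u^2\operatorname{tr}\{(B_t^{-1}\Gamma)^2\}\ge2u^2\|\Gamma\|_F^2$. Therefore

$$\kappa_{01}\le e^{-a}\sqrt{\kappa_{00}\kappa_{11}},\qquad\text{where }a=u\|\Delta\|^2/2+u^2\|\Gamma\|_F^2/4 .$$

Since $f'(t)=-2u\operatorname{tr}(B_t^{-1}\Gamma)$, the number $\beta=|f(1)-f(0)|$ satisfies $2u|\operatorname{tr}\Gamma|\le\beta+2u\|\Gamma\|_F$. With $\kappa=\max(\kappa_{00},\kappa_{11})$, we obtain

$$\begin{aligned}\mathrm{MMD}^2_K/\kappa&\ge(1-e^{-\beta/2})^2+2e^{-\beta/2}(1-e^{-a})\ge c\min(1,a+\beta^2)\\&\ge c\min\big\{1,\ u\|\Delta\|^2+u^2\|\Gamma\|_F^2+u^2(\operatorname{tr}\Gamma)^2\big\}.\end{aligned}\tag{10}$$

We now truncate $K$. The inequalities $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$ give, under $F\otimes F$,

$$\mathbb EK^p=\det(I_d+4pu\Sigma_0)^{-1/2}\le\kappa^pe^{4p^2u^2\sigma^2}=\kappa^pe^{p^2/(4\ell^2)}.$$

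With $p=2\ell^2$, it follows that $\mathbb E(K-e\kappa)_+\le e\kappa\,\mathbb E(K/(e\kappa))^p\le e\kappa/n$. The same holds under $G\otimes G$.

Write $K=\min(K,e\kappa)+(K-e\kappa)_+$. Apply (3) to the first part, and discard the negative between-sample term of the second. This gives $\mathrm{MMD}^2_K\le e\kappa(D+2/n)$. Together with (10), this proves the claim. ∎

### S5. Proofs of Theorem 4 and part 1 of Theorem 5

**Theorem 4.** Let $F_0={\rm Bernoulli}(1/2)$ and $F_1={\rm Bernoulli}((1+\theta)/2)$, where $\theta^2=\min\{1,\log(n_m/\alpha)/(2m)\}$. Then $D=\theta^2/2$.

Choose the changed interval uniformly among the disjoint intervals $(am,(a+1)m]$, $1\le a\le n_m$. The chi-square divergence of this mixture from the null is

$$\chi^2=\frac{(1+\theta^2)^m-1}{n_m}\le(\alpha n_m)^{-1/2}.$$

By the Cauchy–Schwarz inequality, the average power of a level-$\alpha$ test is at most $\alpha+\sqrt{\alpha\chi^2}\le\alpha+(\alpha/n_m)^{1/4}$. ∎

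Under $H_1$, the same Bernoulli family has $\chi^2\le e^{n\theta^2}-1$. So $D=o(1/n)$ is undetectable even from the raw data, which gives the lower bound $1/n$ in the table of Section I.

**Theorem 5, part 1.** For each power of two $h\le n/2$, compute $M^\circ$ from the first $h$ and the last $h$ observations. Put $x=\log(e\log_2(n)/\alpha)$, and reject if one of these statistics exceeds the bound $Cx$ of Theorem 2. A union bound gives level $\alpha$.

Under $H_1$, apply Lemma 2 with the value of $h$ in $(m/2,m]$. This gives the stated power. If $m\ge n/20$ is known, use only $h=\lceil n/20\rceil$ and $x=\log(e/\alpha)$. ∎

### S6. Proof of part 2 of Theorem 5

We construct many Euclidean configurations that have the same rankings but different threshold graphs, and place the signal along a randomly chosen threshold. The second-moment method is in the spirit of hidden-path detection [30].

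Let $n$ be large, and put $L=\lfloor\log_{81}n\rfloor$ and $\theta=1/(2\sqrt L)$. Words in $\{0,1,2\}^L$ are added coordinatewise modulo 3 and ordered lexicographically. We write $u_{<l}$ for the first $l-1$ letters of $u$.

**Step 1: a hidden threshold.** Let $T$ assign an independent uniform letter to every word of length less than $L$, including the empty word. For a word $u$ of length $L$, define $t(u)$ by $t_l(u)=T(u_{<l})$.

For each word $v$, there is a unique word $u^*=u^*(v)$ with $u^*+v=t(u^*)$, obtained one letter at a time. We claim that

$$u+v<t(u)\iff u+v<t(u^*(v)).\tag{11}$$

If $u=u^*$, both sides are false. Otherwise, let $l$ be the first position where $u+v$ differs from $t(u)$. Then $u_{<l}=u^*_{<l}$, so $t(u)$ and $t(u^*)$ agree through position $l$. This proves (11).

Let $\gamma(0)=0$, $\gamma(1)=1$ and $\gamma(2)=-1$, with arguments taken modulo 3. Writing $z=u+v$ and $t=t(u)$, define

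$$\mu_T(u,v)=\frac\theta n\sum_{l=1}^L3^l\,\mathbb 1(z_{<l}=t_{<l})\,\gamma(t_l-z_l).\tag{12}$$

Only the first position at which $z$ and $t$ differ can contribute. Thus $|\mu_T|\le\theta3^L/n\le1$.

**Step 2: the distributions.** Let

$$\Omega=\{\pm1\}\times\{\text{left},\text{right}\}\times\{0,1,2\}^L\times\{1,\dots,n^3\}.$$

Call the four coordinates the sign, side, word and serial number. Let $F_0$ and $F_1$ be uniform on the points of sign $+1$ and $-1$, respectively.

Consider a left point with sign $s$ and word $u$, and a right point with sign $s'$ and word $v$. Independently over all such pairs, given $T$, draw a bit $\eta$ with

$$\mathbb P(\eta=1\mid T)=\{1+ss'\mu_T(u,v)\}/2 .$$

If $\eta=1$, give the pair the value $\rho_0=\sum_lz_l3^{-l}\in[0,1)$, where $z=u+v$. Give every other pair of distinct points the value $\rho_0=1$.

Put $\rho=\rho_0$ for left–right pairs with $\eta=1$ and $u+v<t(u)$. Put $\rho=\rho_0+1$ for all other distinct pairs, and $\rho=0$ on the diagonal.

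By (11), at each point of either side, the added 1 applies exactly when $\rho_0$ reaches a threshold depending on that point. Hence **$\rho$ and $\rho_0$ induce the same rankings**, including ties. Note that $\rho_0$ is determined by the sides, words and bits alone.

The matrix $|\Omega|I-\rho/2$ is symmetric and diagonally dominant with positive diagonal. It is therefore the Gram matrix of points in $\mathbb R^{|\Omega|}$. Distinct points have squared distance $2|\Omega|+\rho$. This is a standard embedding device; see [31]. Since $|\Omega|\le n^4$, each realization of $T$ and the bits gives distributions $F_0,F_1$ on $\mathbb R^d$.

**Step 3: the size of the change.** The relation $\rho<1$ is a threshold on Euclidean distance. Hence

$$D\ge\delta:=\frac4{|\Omega|^2}\sum_{\omega,\omega'\in\Omega}s(\omega)s(\omega')\,\mathbb 1(\rho(\omega,\omega')<1).$$

Below, $u$ and $v$ are independent uniform words. Averaging over the independent bits gives

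$$\mathbb E(\delta\mid T)=\frac4{|\Omega|}+\mathbb E_{u,v}\big[\mu_T(u,v)\mathbb 1(u+v<t(u))\big],\qquad{\rm Var}(\delta\mid T)\le\frac4{|\Omega|^2}.$$

Given $u$, the word $z=u+v$ is uniform. For a letter $a$, we have $\sum_{a'<a}\gamma(a-a')=\mathbb 1(a=1)$. So the expectation over $u,v$ equals

$$\frac\theta n\sum_{l=1}^L\mathbb P_u(t_l(u)=1).$$

As functions of $T$, these $L$ probabilities are independent. The $l$th is an average of $3^{l-1}$ independent Bernoulli$(1/3)$ variables. Their sum has mean $L/3$ and variance at most $1/3$. By Chebyshev's inequality, with probability $1-o(1)$ over the construction,

$$D\ge\frac{\theta L}{4n}=\frac{\sqrt L}{8n}.\tag{13}$$

**Step 4: reduction to independent bits.** Let $s_i=1$ for $i\le\tau$ and $s_i=-1$ otherwise. Let $\xi_i$ be the side and word of $y_i$. The $\xi_i$ are independent and uniform. Write $\mu_T(\xi_i,\xi_j)$ for (12) when the sides differ, with the left word first, and set it to zero otherwise.

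Define an experiment $\mathbb Q_1$ as follows. It draws $T$ without revealing it. It reveals the $\xi_i$ and, for pairs on opposite sides, conditionally independent bits with means $\{1+s_is_j\mu_T(\xi_i,\xi_j)\}/2$. Let $\mathbb Q_0$ be the same experiment with fair bits.

The sampled serial numbers are distinct with probability at least $1-1/n$, independently of $T$, the bits and the $\xi_i$. On this event, the sampled sides, words and bits have law $\mathbb Q_1$. By Step 2, $\mathbf R$ is then a fixed function of these variables and the tie-breakers.

For the null, repeat the construction with fair bits and draw all observations from $F_0$. Every realization satisfies $H_0$, and the same reduction gives $\mathbb Q_0$. Thus the power of a level-$\alpha$ rank test, averaged over the construction, is at most

$$\alpha+{\rm TV}(\mathbb Q_0,\mathbb Q_1)+2/n.\tag{14}$$

**Step 5: the second moment.** Let $T'$ be an independent copy of $T$, with associated words $t'(u)$. Then

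$$1+\chi^2(\mathbb Q_1\|\mathbb Q_0)=\mathbb E\prod_{i<j}\big\{1+(\mu_T\mu_{T'})(\xi_i,\xi_j)\big\}\le\mathbb Ee^{\Xi},\qquad\Xi=\sum_{i<j}(\mu_T\mu_{T'})(\xi_i,\xi_j).$$

Let $V_l$ count the words of length $l$ on all of whose proper prefixes $T$ and $T'$ agree, with $V_0=1$. Equivalently, $V_l=3^l\,\mathbb P_u(t_{\le l}(u)=t'_{\le l}(u))$. This is a critical Galton–Watson process: each individual has three children with probability $1/3$, and none otherwise.

Multiply the expansions (12) for $T$ and $T'$. Terms at different positions have product of mean zero, because $\gamma$ averages to zero over the later letter of $z$. For terms at the same position, we use

$$\frac13\sum_{z=0}^2\gamma(a-z)\gamma(a'-z)=\mathbb 1(a=a')-\frac13 .$$

The resulting sum telescopes:

$$\mathbb E_{u,v}[\mu_T\mu_{T'}]=\frac{\theta^2}{n^2}\sum_{l=1}^L9^l\cdot3^{1-l}\cdot3^{-l}(V_l-V_{l-1})=\frac{3\theta^2}{n^2}(V_L-1).$$

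Two observations lie on opposite sides with probability $1/2$. Hence $\mathbb E(\Xi\mid T,T')\le\theta^2V_L$.

Changing one $\xi_i$ changes $\Xi$ by at most $2\theta^29^L/n$. The bounded-differences inequality in exponential form, together with $81^L\le n$, gives

$$\mathbb E(e^\Xi\mid T,T')\le\exp(\theta^2V_L+\theta^4/2).$$

The offspring generating function is $f(w)=(2+w^3)/3$. For $0<g<1$,

$$f(1+g)=1+g+g^2+g^3/3\le1+\frac g{1-g}.$$

So $g_l=\mathbb Ee^{\theta^2V_l}-1$ satisfies $1/g_{l+1}\ge1/g_l-1$ as long as $g_l<1$. Since $g_0=e^{1/(4L)}-1\le1/(2L)$, induction gives $g_L\le1/L$. Therefore

$$\chi^2(\mathbb Q_1\|\mathbb Q_0)\le(1+1/L)e^{\theta^4/2}-1\longrightarrow0 .$$

The average power in (14) is thus at most $\alpha+o(1)$. Since (13) holds with probability $1-o(1)$, some realization satisfies (13) and gives power at most $\alpha+o(1)$. ∎

## References

[1] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, 2012.

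[2] D. Matteson and N. James, "A nonparametric approach for multiple change point analysis of multivariate data," *J. Amer. Statist. Assoc.*, 2014.

[3] D. Garreau and S. Arlot, "Consistent change-point detection with kernels," *Electron. J. Stat.*, 2018.

[4] H. Chen and N. Zhang, "Graph-based change-point detection," *Ann. Statist.*, 2015.

[5] L. Chu and H. Chen, "Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data," *Ann. Statist.*, 2019.

[6] D. Zhou and H. Chen, "Asymptotic distribution-free change-point detection for modern data based on a new ranking scheme," arXiv:2206.03038.

[7] D. Zhou and H. Chen, "A new ranking scheme for modern data and its application to two-sample hypothesis testing," *COLT*, 2023.

[8] J. Hodges and E. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, 1956.

[9] C. Wu, Z. Cai, H. Chen and D. Zhou, "Change-point detection with multiple similarity graphs," arXiv:2612.01723.

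[10] B. Bhattacharya, "Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs," *Ann. Statist.*, 2020.

[11] R. Kanekar, "Power properties of the two-sample test based on the nearest neighbors graph," arXiv:2504.10719.

[12] H. Chen, "Dimension changes the scale-signal channel in nearest-neighbor two-sample testing," arXiv:2610.41271.

[13] S. Ghoshal, T. Dawn, A. Roy and A. K. Ghosh, "Change-point detection with the shortest Hamiltonian path: Exact inference and optimal localisation in any dimension," arXiv:2612.23958.

[14] M. Kleindessner and U. von Luxburg, "Uniqueness of ordinal embedding," *COLT*, 2014.

[15] E. Arias-Castro, "Some theory for ordinal embedding," *Bernoulli*, 2017.

[16] J.-F. Maa, D. Pearl and R. Bartoszyński, "Reducing multidimensional two-sample data to one-dimensional interpoint comparisons," *Ann. Statist.*, 1996.

[17] W. Pan, Y. Tian, X. Wang and H. Zhang, "Ball divergence: Nonparametric two sample test," *Ann. Statist.*, 2018.

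[18] P. Dubey and M. Zheng, "Change point inference for non-Euclidean data sequences using distance profiles," arXiv:2311.16025.

[19] R. Baranowski, Y. Chen and P. Fryzlewicz, "Narrowest-over-threshold detection of multiple change points and change-point-like features," *J. R. Stat. Soc. B*, 2019.

[20] P. Fryzlewicz, "Narrowest significance pursuit: Inference for multiple change-points in linear models," *J. Amer. Statist. Assoc.*, 2024.

[21] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Sci.*, 1976.

[22] R. Darling, W. Grilliette and A. Logan, "Rank-based linkage I: Triplet comparisons and oriented simplicial complexes," arXiv:2302.02200.

[23] G. Frederickson and D. Johnson, "Generalized selection and ranking: Sorted matrices," *SIAM J. Comput.*, 1984.

[24] F. Gao and J. Wellner, "Entropy estimate for high-dimensional monotonic functions," *J. Multivariate Anal.*, 2007.

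[25] R. Graham and D. Kleitman, "Increasing paths in edge ordered graphs," *Period. Math. Hungar.*, 1973.

[26] H. Liu, C. Gao and R. Samworth, "Minimax rates in sparse, high-dimensional change point detection," *Ann. Statist.*, 2021.

[27] T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, 2013.

[28] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[29] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, 2009.

[30] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, 2008.

[31] Y. Bilu and N. Linial, "Monotone maps, sphericity and bounded second eigenvalue," *J. Combin. Theory Ser. B*, 2005.
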